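# Quantum Advantage in Predicting Ground State Properties Beyond Exact Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a threshold theorem for ground states. For any problem in QMA we construct square-lattice Hamiltonians of bounded range and strength, in which one marked qubit reveals the answer in every ground state, even after an arbitrary static error below a constant threshold is added to every local coupling. For problems in BQP the perturbed ground state is unique and has an inverse-polynomial gap. If BQP ⊄ P/poly, this gives a super-polynomial quantum advantage in predicting ground state properties throughout a box of constant width in coupling space. The Hamiltonians are engineered and not translation invariant, and the threshold is very small.

## I. INTRODUCTION

Predicting ground state properties is a leading proposed use of quantum computers, so it matters to know when they are needed for it. Within a phase with a constant gap, classical machine learning already makes accurate predictions [1, 2]. Quantum-classical separations are known at inverse-polynomial gaps [3]. Bandyopadhyay, Molteni, McMahon and Dunjko [4] obtain one at inverse-polylogarithmic gaps, with $O(\log n/\log\log n)$ unknown couplings.

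These separations, like the underlying hardness results [5–7], use circuit-to-Hamiltonian constructions in which all the remaining couplings are prescribed exactly. Ordinary perturbation theory only allows errors that vanish as the computation grows (see, for example, [8]). No material or analogue simulator is specified so accurately. A constant error in each coupling has a total norm proportional to the volume, far above the gap. The advantage could therefore be an artefact of fine tuning. For one undecidability construction, an arbitrarily weak perturbation does remove the hardness [9].

In this work we show that fine tuning is unnecessary. We construct two-dimensional Hamiltonians whose ground states give the answer to any QMA problem under every local perturbation below a constant strength. The perturbation may be adversarial and act everywhere at once. For BQP problems the gap remains inverse polynomial. If BQP ⊄ P/poly, this yields a learning separation in which every coupling is uncertain.

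To our knowledge, no earlier construction has this property.

- Energy penalties [10, 11] suppress errors of fixed weight, and the guarantees of [11] use penalties that grow with the system.
- Fault-tolerant circuits have been encoded in ground states to handle stochastic faults [12], or states that violate few terms [13]. Static disorder can also act on the clock and cause leakage from the encoded circuit [14].
- Adiabatic topological computation [15] stores its result in a degenerate ground space, so the final Hamiltonian does not determine it.
- The stability theorems of [16–18] assume a constant gap. Ref. [19] treats gapless magnets, but concerns symmetry breaking.

Our proof combines two new results. The first is a simulation of frustration-free Hamiltonians that halves the number of qubits under an adversary's control. We iterate it, as in [20, 21]. It draws on round-robin phase gates [22], consistency checks from multiparty computation [23] and local clocks [24]. The second is a stability theorem that requires no constant gap. It adapts the iterative method of [16, 18] to systems in which $t$ faults can only reach excitations of energy at least $1/\mathrm{poly}(t)$.

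## II. PROBLEM STATEMENT

We work on a square region of $\mathbb Z^2$ with $n$ sites and boundedly many qubits per site. Distances are in the maximum norm, and $B(y,\rho)$ is the ball of radius $\rho$ about $y$.

**Problem 1** (Learning with miscalibrated couplings). *Consider a known family $H(x,\beta)$ of geometrically local Hamiltonians with a marked qubit $o$. Here $x$ is an input and $\beta$ is a fixed unknown bit string. The Hamiltonian actually realised is*

$$H(x,\beta)+\sum_k\alpha_kP_k,\qquad |\alpha_k|\le\alpha_0, \tag{1}$$

*where $P_k$ runs over all Pauli strings up to a fixed diameter. The vector $\vec\alpha$ is unknown and may change between samples. A sample consists of an input $x$, drawn from an arbitrary distribution, and the ground state value $\langle Z_o\rangle$ to within $1/2$.*

*In time $\mathrm{poly}(n,1/\epsilon)$ and with probability $2/3$, produce an efficient predictor that gives $\langle Z_o\rangle$ to within $1/10$ on a fresh input, except with probability $\epsilon$.*

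This differs from the problem of [4] in three ways. The number of uncertain couplings is extensive, the gap may be inverse polynomial, and the goal is prediction rather than recovery of $\vec\alpha$.

We allow somewhat more general errors than (1). Call $V=\sum_YV_Y$ **$\delta$-weak** if each $V_Y$ is Hermitian and supported on a connected set of sites $Y$, and

$$\sum_{Y\ni y,\ |Y|=k}\|V_Y\|\le\delta^k\qquad\text{for all }y,k.$$

The error in (1) is $\delta$-weak once $\alpha_0$ is a small enough constant.

**Theorem 1** (Threshold theorem). *There is a constant $\delta_0>0$ such that the following holds. For each promise problem in QMA, with answer $b(x)\in\{0,1\}$, one can compute in polynomial time a square-lattice Hamiltonian $H(x)$ and a qubit $o$. The Hamiltonian is a sum of projectors. Its range and its numbers of qubits and terms per site are bounded by absolute constants. For every $\delta_0$-weak $V$:*

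1. *In every ground state of $H(x)+V$, measuring $o$ gives $b(x)$ with probability at least $0.99$.*
2. *If the problem is in BQP, $H(x)$ can be chosen so that $H(x)+V$ also has a unique ground state and gap at least $1/\mathrm{poly}(|x|)$, uniformly in $V$.*

The theorem concerns static errors at zero temperature. It does not provide an annealing schedule from a product state that works for unknown $V$.

## III. FAULT-TOLERANT GROUND STATE ENCODING

A **term** is a projector that is diagonal in a product basis, with each qubit read in either the $X$ or the $Z$ basis. We write $[\,\cdot\,]$ for the projector onto a condition. A state satisfies a term if the term annihilates it.

A **system** is a finite list of terms, and we use the same letter for their sum. It is $(q,r)$-local if each site carries at most $q$ qubits and $q$ terms, and each term is supported within distance $r$ of its site.

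For a region $Y$, let $\mathcal A_t(Y)$ be the span of all products of terms and single-qubit operators in $Y$, where in each product the single-qubit operators act on at most $t$ distinct qubits. We call these qubits **corrupted**. The products may have any length. These spaces are closed under adjoints, and $\mathcal A_t\mathcal A_{t'}\subset\mathcal A_{t+t'}$.

**Proposition 2.** *There are absolute constants $q_*,r_*$ such that for all $q,r$ there are constants $K\ge2$ and $C$ with the following property. Every $(q,r)$-local system $G$ has an efficiently computable $(q_*,r_*)$-local simulator $G'$, in which each site becomes a $K\times K$ cell. There is also a circuit $U$ of bounded depth and range, acting on the qubits of $G$ and ancillas.*

*Let $\hat G$ be $G$ together with a term $|1\rangle\langle1|$, called a pin, on each ancilla. Let $J\phi=U(\phi\otimes|0\cdots0\rangle)$. Then:*

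*(a) Each term of $U^\dagger G'U$ is at most $C$ times the sum of the terms of $\hat G$ within $C$ cells, and conversely.*

*(b) $J^\dagger\mathcal A'_t(Y)J\subset\mathcal A_{\lfloor t/2\rfloor}(Y^+)$. Here $\mathcal A'$ refers to $G'$, and $Y^+$ consists of the sites within $C$ cells of $Y$.*

*(c) Each term of $G$ has a designated final term of $G'$ in its cell. Part (a) still holds, with the same $U$, if any terms of $G$ are deleted together with their final terms.*

*(d) The terms of $G'$ in a cell depend only on the terms of $G$ within distance $C$.*

We prove this in two stages. The first suppresses corruption and the second restores geometric locality. Both use clocked circuits.

### A. Clocked circuits

A **process** $a$ has clock qubits $\mu_1,\dots,\mu_T$. Their legal states $1^\theta0^{T-\theta}$ record a time $\theta=\theta_a$.

Step $j$ has a Hermitian unitary gate $\Gamma$, a projector $p$ called its permission, and a projector $g$ called its assertion. The permission depends only on other clocks. Gates and assertions may read other clocks but change none. We include the terms $[\mu_j=0,\mu_{j+1}=1]$ and

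$$[\mu_{j-1}=1,\mu_{j+1}=0]\;p\left(1-g\,\frac{1+X_{\mu_j}\Gamma}{2}\right), \tag{2}$$

with $\mu_0=1$ and $\mu_{T+1}=0$. Below, $p$, $g$ and $\Gamma$ are always diagonal in a common $X/Z$ product basis, so (2) is a term. Wherever the step is permitted, it requires the assertion to hold and the components at times $j-1$ and $j$ to differ by $\Gamma$. A process also has initial terms, which fix its work qubits, and possibly a final term.

Each process has one of boundedly many ranks. Let $\mathcal C(\theta)$ apply the first $\theta_a$ gates of every process, in order of increasing rank. For illegal clocks it applies the gates with $\mu_j=1$. The circuit $U$ encodes the data, initialises the work qubits, puts each clock in the uniform superposition of its legal states, and applies $\mathcal C$ controlled on the clocks.

**Lemma 3.** *Parts (a) and (c) hold for a construction of bounded size per cell, with finitely many local types, that satisfies the following.*

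1. *Advancing a clock by a permitted step changes $\mathcal C(\theta)$ to $\Gamma\mathcal C(\theta)$.*
2. *A step is permitted whenever the nearby clocks of higher rank are zero.*
3. *The states $\mathcal C(\theta)\phi$ satisfy the assertions and initial terms for all $\theta$ exactly when $\phi$ has initialised work qubits and encoded data. In that case they all satisfy a final term exactly when the encoded state satisfies the corresponding term of $G$. Each implication needs its hypothesis only within a bounded distance.*

*Proof.* By condition 3, the common kernel of the nearby terms of $\hat G$ lies in the kernel of a given term of $U^\dagger G'U$.

Conversely, let $\Phi=\sum_\theta|\theta\rangle\Phi_\theta$ satisfy the terms of $G'$ in a ball of large constant radius. The clocks there are legal. By condition 1, $\mathcal C(\theta)^\dagger\Phi_\theta$ is unchanged by permitted steps. By condition 2 we can rewind the clocks to zero, in decreasing order of rank and in successively smaller balls. Two configurations that differ in one central clock rewind to the same configuration. So, once $\mathcal C$ is undone, the central clocks are in their uniform superpositions. Condition 3 gives the other central terms of $\hat G$.

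There are finitely many local types, so these kernel inclusions give operator inequalities with a uniform constant. Deleting final terms does not affect the argument. ∎

### B. Suppressing corruption

Pad each term of $G$ so that it reads all qubits within distance $r$ of its site. For each qubit add two zero terms, which read it in $X$ and in $Z$. Let $w\ge4$ bound the number of qubits in a term. Terms that share a qubit are neighbours, and we rank the terms by a periodic proper colouring.

Fix an integer $s$. Encode each qubit in a block of data qubits, using a surface code of distance $2ws+1$. Its checks have weight at most four.

Consider a term $h_a$, and read each of its blocks in the basis specified by $h_a$. This gives a string $\xi$ satisfying the checks of the corresponding type. The logical values are parities of $\xi$, so $h_a$ is given by a polynomial $f(\xi)$ over $\mathbb F_2$ of degree at most $w$.

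For each set of at most $w$ of these data qubits, introduce $2s+1$ **parties**. Each party owns one copy bit for each qubit in its set. Write $f=\sum_\pi f_\pi$, where $f_\pi$ involves only the set of party $\pi$. List the following **events**, in order.

1. *Locks.* There are $s+1$ for each neighbouring term.
2. *Loads.* For each copy, add the corresponding bit of $\xi$ to it.
3. *Checks.* For each two copies of the same data qubit, assert that they agree. For each party, assert the code checks contained in its set.
4. *Phases.* For each party, apply $(-1)^{f_\pi}$, evaluated on its copies.
5. *Checks*, as in item 3.
6. *Unloads*, with the same gates as the loads.

A corrupted clock could trigger these events in any order, so we protect the order separately. Give each event a row of control bits, with a main bit in the middle. Order the bits first by event and then by position. Join consecutive bits of each row by edges. For each ordered pair of distinct events $(e,e')$, also join a bit after the main bit of $e$ to a bit before the main bit of $e'$. With long enough rows, this graph has degree at most three.

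A control bit is **ready** if, for some $u\in\{0,1\}$, its later neighbours all equal $u$ and its earlier neighbours all equal $1-u$. Its **move** asserts that it is ready and flips it. Moves of main bits have two additions.

- If the preceding bit in the row is $1$, the move also performs the event's gate or assertion.
- The move of the $k$th lock of $a$ for $a'$ asserts that the main bit of the $k$th lock of $a'$ for $a$ is $0$.

Process $a$ makes all the moves in order, twice. The first round takes the control bits from all zeros to all ones and performs the events. The second round resets the bits. On encoded data the net effect is $(-1)^f=1-2h_a$.

These moves, including their assertions, take place only under two conditions. A test qubit, initially $|+\rangle$, must equal $1$. Also $a$ must be *enabled*, meaning that its lower-rank neighbours are at time zero. Otherwise the clock advances with no other action. The first step is permitted only if the higher-rank neighbours are at time zero. All other steps are always permitted.

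The initial terms require zero control bits and a test qubit in $|+\rangle$ when $\theta_a=0$. They also require each copy to be $0$ whenever the main bit of its load is $0$. The final term penalises the test qubit being $|-\rangle$ when $a$ is enabled and has finished.

If $\theta_a>0$, the higher-rank neighbours of $a$ apply no gates. During its first step they are at time zero. This gives condition 1 of Lemma 3, and condition 2 is immediate. It also shows that no neighbour has applied any gate when $a$ makes a move. The checks of the two zero terms therefore test exactly the code space, and the final term tests $h_a$. This gives condition 3.

Every new term acts on at most $w_1$ qubits, where **$w_1$ depends on $q$ and $r$ but not on $s$**.

**Lemma 4.** *This stage satisfies (b) with $\lfloor wt/s\rfloor$ in place of $\lfloor t/2\rfloor$.*

*Proof.* Fix the corrupted qubits.

*Step 1: the damaged parts.* A logical qubit is **lost** if its block and the processes acting on it together contain more than $s$ corrupted qubits. At most $wt/s$ logical qubits are lost. A process that acts on a qubit which is not lost is **light**. It contains at most $s$ corrupted qubits.

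In a light process, an event is **intact** if its row is uncorrupted. A party is **bad** if it has a corrupted copy or takes part in an event that is not intact. There are at most $2s$ bad parties in the process.

A data qubit is bad if it is corrupted, lies in a lost block, or has a copy in a bad party. Everything else is good. A block that is not lost has at most $2ws$ bad qubits, fewer than its distance. By the cleaning lemma [25], its logical $X$ and $Z$ can be multiplied by checks of the same type so as to avoid these qubits. Fix such cleaned operators. We call the good data qubits and their copies **protected**.

*Step 2: histories.* Regard a move as an operator that includes its assertion projector. Its square is that projector. Thus (2) is a polynomial in moves and in operators on clocks and test qubits. The circuit $\mathcal C$ inside $J$ can be expanded in the same way.

It therefore suffices to treat a product of the following factors, taken between encoded states with zero control bits and zero copies:

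- moves and initial terms;
- arbitrary operators on clocks, test qubits and corrupted qubits.

Between the factors, insert computational basis states of all unprotected qubits. By linearity we may fix one such history. Only the moves of light processes and the initial terms for copies act on protected qubits.

*Step 3: intact events occur in order.* Call the flip of a ready bit from $u$ to $1-u$ forward, and the opposite flip backward. For an uncorrupted control bit $i$, let $\nu_i$ be its net number of forward flips. Its value is $\nu_i \bmod 2$.

For every edge $i<j$ between uncorrupted bits,

$$0\le\nu_i-\nu_j\le1. \tag{3}$$

Indeed, a forward flip of $i$ or a backward flip of $j$ requires the two bits to agree. The other two flips require them to differ.

Let $e<e'$ be intact events. Apply (3) along their rows and along the edge for $(e,e')$. For their main bits this gives $\nu_e\ge\nu_{e'}$. The edge for $(e',e)$ similarly gives $\nu_e\le\nu_{e'}+1$.

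So the intact events occur in their intended cyclic order, forwards or backwards. In other words, each light process performs a walk on the cycle formed by its two rounds.

*Step 4: excursions.* An **excursion** is a maximal time interval that this walk spends between the first intact load and the last intact unload of round one. We include the two boundary moves. During an excursion all intact locks of the process are set.

Two processes that share a block which is not lost contain at most $s$ corrupted qubits in total. So one of their $s+1$ pairs of locks is intact. The main bits of that pair are never both $1$, and hence the excursions of the two processes do not overlap.

During an excursion, therefore, only operators diagonal in the basis of $h_a$ act on its good data. A protected copy equals its data bit between its load and its unload, and is zero otherwise. Its initial term acts as zero.

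Excursions that overlap in time act on disjoint protected qubits. Every walk starts and ends outside an excursion. So the operator on the good data is a product of diagonal operators, one for each excursion.

*Step 5: the operator of an excursion.* The checks contribute a factor that depends on the good data only through the restrictions of code checks to good qubits. These restrictions commute with all cleaned logical operators. Consider a data string for which this factor is nonzero.

The copies of good parties do not change during a visit to the phase events. If the walk leaves on the side where it entered, their phases cancel. If it crosses, it contributes $\prod_{\pi\text{ good}}(-1)^{f_\pi}$.

Before a crossing, and since the last change to these copies, the walk has passed through all the intact events of item 3 or item 5. Every set of at most $w$ data qubits has a good party. So the copies of the good parties define a single string $\xi'$ that satisfies all the checks. It agrees with the data on good qubits, and the history fixes it on bad qubits.

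Bad parties involve only bad qubits. The crossing therefore contributes $(-1)^{f(\xi')}$, up to a sign fixed by the history. Since $\xi'$ satisfies the checks, this is a diagonal matrix element of $1-2h_a$ over the lost qubits, expressed through the cleaned operators of the other qubits.

The whole history is thus a product of such matrix elements, times an operator that commutes with all cleaned logical operators. Compressed to the code space, the last operator acts only on lost qubits. The result lies in $\mathcal A_{\lfloor wt/s\rfloor}$. Processes far from $Y$ cancel between $J^\dagger$ and $J$, so only terms and qubits near $Y$ occur. ∎

### C. Restoring geometric locality

The first stage has bounded range and density, but the bounds depend on $s$. We now simulate it with absolute bounds.

For each qubit introduce a **carrier** process of rank 1. It moves the qubit along a track by swaps, each made of three CNOT gates. The track has a separate stop for each term acting on the qubit.

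For each term introduce an **evaluator** process of rank 2. For each of its qubits, the evaluator first makes a reading step. This adds to one input bit the indicator that the carrier is at the stop. It adds to another the same indicator times the value of the qubit, in the basis of the term. The evaluator then computes whether all the qubits are present and violate the term. Its final term penalises that outcome.

The two carrier steps adjacent to a stop are permitted only if the reading at that stop has not been made. Each work qubit must be $0$ before the first step of its own process that uses it.

A reading acts trivially when the carrier is absent, and presence cannot change while the reading is in effect. This gives condition 1 of Lemma 3. Condition 2 is immediate. Condition 3 follows by bringing all the carriers of a term to their stops and running its evaluator.

Lay out each evaluator as a rectangle whose first column holds the inputs. Every other bit receives a function of the three nearest bits in the previous column, and the clock snakes through the columns. Any Boolean function can be computed in this way. Draw the tracks as curves in general position that pass their stops and avoid the interiors of the rectangles.

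Fix this drawing periodically for all possible qubits and terms, omitting those that are absent. After magnification by a constant $K$, and padding with idle steps, the tracks are lattice paths with at most two through any site. The range and the numbers of qubits and terms per site are now absolute constants. The fixed layout also gives (d).

To check (b), call a simulated qubit lost if its carrier or one of its evaluators contains a corrupted qubit. At most $w_1t$ qubits are lost. Fix a computational basis history for all clocks, the carriers of lost qubits, the corrupted evaluators, and the inputs read from lost qubits.

The clocks of the remaining processes stay legal. A qubit that is not lost travels with its carrier and is held in place while it is being read. The later bits of an uncorrupted evaluator are computed and uncomputed from unchanged inputs. So initial terms act as scalars. A final term acts as zero or as a diagonal matrix element of the simulated term over the lost qubits. As before, distant processes cancel. This gives (b) with $w_1t$ in place of $\lfloor t/2\rfloor$.

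Composing the two stages with $s=2ww_1$ proves Proposition 2. ∎

### D. Concatenation and readout

Let $m=|x|$, which we may assume is large by padding, and let $b=b(x)$. Set $L=\lceil\log_2m\rceil+2$. We build systems $G_L,\dots,G_0$ on successively finer lattices, with $G_0$ the physical one.

Each level has a **sheet** $\Sigma_\ell$, a square of extra bits $z$ centred at the origin. Adjacent bits are coupled by **bonds** $[z\ne z']$. The sheets carry the answer down to the physical level.

*The top level.* Take a verifier for $x$ with error at most $2^{-m}$. For a BQP problem, take one with no witness. Toffoli and Hadamard gates are universal [26]. With $Q=1-2|{--}\rangle\langle{--}|$, the product $\mathrm{CZ}\,Q\,\mathrm{CZ}$ is a swap followed by two Hadamard gates, up to a phase. So we may assume that every gate is an involution, diagonal in an $X/Z$ product basis.

Lay the circuit out in columns, swapping the register into a fresh column after each gate [6]. Pad it so that the output is far from the first column. Run it as a process with trivial permissions and assertions, initial terms on all non-witness qubits, and a final term that penalises rejection. Kitaev's analysis [5] gives the following.

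- Without the final term, the zero modes are the history states, and all other eigenvalues are at least $1/\mathrm{poly}(m)$.
- With the final term, the ground energy is at most $2^{-m}$ if $b=1$, attained up to this bound by a history state. It is at least $1/\mathrm{poly}(m)$ if $b=0$.

The system $G_L$ consists of $N$ copies of this process, with first columns aligned, and a sheet covering the whole lattice. Each final term is multiplied by $[z=1]$ for the sheet bit at its site.

*The lower levels.* Let $\Sigma_\ell$ have side $D_\ell$. For each bit $z$ of $\Sigma_{\ell+1}$ whose cell lies in $\Sigma_\ell$, adjoin the terms $[z=1]$ and $[z=0]$ to $G_{\ell+1}$. Apply Proposition 2. Multiply the final terms of the two adjoined terms by $[z'=0]$ and $[z''=1]$ respectively, where $z',z''$ are the bits of $\Sigma_\ell$ at their sites. Adding the bonds of $\Sigma_\ell$ gives $G_\ell$.

By (c), applied to each configuration of $\Sigma_\ell$, we have simulated $G_{\ell+1}$ together with the **links** $[z=1,z'=0]$ and $[z=0,z''=1]$. All levels are $(q,r)$-local for the same absolute constants $q,r$.

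Let $\mathcal U_\ell$ be the product of the circuits of the lowest $\ell$ simulations. The **decoded terms** at level $\ell$ are the terms of $G_\ell$ and the pins, bonds and links of all lower levels.

Iterating (a) gives an integer constant $C_1$ with two properties. First, each term of $\mathcal U_\ell^\dagger G_0\mathcal U_\ell$ is at most $C_1^\ell$ times the sum of the decoded terms within physical distance $C_1K^\ell$, and conversely. Second,

$$\mathcal U_\ell^\dagger G_0\,\mathcal U_\ell\ \ge\ C_1^{-\ell}G_\ell+\sum_{i<\ell}\Big(C_1^{-i}\,\mathrm{Bonds}_i+C_1^{-i-1}(\mathrm{Pins}_i+\mathrm{Links}_i)\Big). \tag{4}$$

Take $D_\ell=D_0C_1^\ell$ with $D_0$ a large constant. Take the top lattice to have side at least $D_0C_1^L$, and $N$ to be a large polynomial in $m$. Then $m\le n\le\mathrm{poly}(m)$. Let $o$ be the central bit of $\Sigma_0$, and define

$$H(x)=G_0+[z_o=0],\qquad h_*=[z_o\ne b],\qquad G=G_0+h_*. \tag{5}$$

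The system $G$ depends on the answer and is used only in the analysis. If $b=1$, then $H(x)=G$. If $b=0$, then $H(x)=G-2h_*+1$.

**Lemma 5.** *If $b=0$, then $G\ge5h_*$.*

*Proof.* Take $\ell=L$ in (4), and fix the sheet bits, with $z_o=1$. We show that the right side is at least $4$.

Suppose it is not, and put $k_\ell=4C_1^\ell$. Then $\Sigma_\ell$ has fewer than $k_\ell$ violated bonds, and fewer than $k_{\ell+1}$ violated links to the next sheet. Its rows and columns without violated bonds share one value $b_\ell$. Fewer than $k_\ell^2$ bits differ from $b_\ell$.

Four edge-disjoint straight paths lead from $o$ to such rows and columns. One of them has no violated bond, so $b_0=1$.

For large $D_0$, the number of linked bits of $\Sigma_{\ell+1}$ exceeds $k_\ell^2+k_{\ell+1}^2+k_{\ell+1}$. Hence $b_{\ell+1}=b_\ell$, and so $b_L=1$. At least $N-k_L^2$ verifiers then have their final term switched on. They contribute at least $C_1^{-L}(N-k_L^2)/\mathrm{poly}(m)\ge4$, a contradiction. ∎

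For any system $G$, let $G_{y,\rho}$ be the sum of its terms inside $B(y,\rho)$. Let $P_{y,\rho}$ project onto the kernel of this sum.

**Definition.** A $(q,r)$-local system $G$ is **$\kappa$-rigid up to scale $R$** if, for each site $y$, there are a $(q,r)$-local system $G^y$ that agrees with $G$ on $B(y,R)$ and a unit vector $\psi^y$ with $G^y\psi^y=0$, such that for all $2\le t,\rho\le R$:

- **(R1)** $1-P_{y,\rho}\le\rho^\kappa\,G_{y,\rho^\kappa}$.
- **(R2)** If $A\in\mathcal A_t(B(y,\rho))$ and $P=P_{y,\rho+t^\kappa}$, then $PAP$ is a multiple of $P$.
- **(R3)** $G^y\ge t^{-\kappa}$ on the vectors of $\mathcal A^y_t\psi^y$ orthogonal to $\psi^y$. Here $\mathcal A^y_t$ is defined from $G^y$ on the whole lattice.

**Lemma 6.** *The system $G$ in (5) is $\kappa$-rigid up to scale $m$, for an absolute constant $\kappa$. If $b=0$, we may take $G^y=G$.*

*Proof.* If $b=0$, the encoded history states with all sheets $0$ are zero modes of $G$.

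If $b=1$, modify the top level before simulating it, in one of two ways. Either replace all the verifiers' final terms by zero, or replace all their first-column initial terms by zero. Both choices have a zero mode with all sheets $1$. In the second case, run each verifier backwards from an accepting string. By (d), one of the two resulting physical systems agrees with $G$ on $B(y,m)$. Take it as $G^y$.

From now on count $h_*$ among the decoded terms.

For (R1), take the least $\ell$ with $K^\ell\ge\rho$. Sum the decoded terms within distance $\rho+C_1K^\ell$ of $y$. Only boundedly many of them involve level $\ell$, and the others are projectors that commute with every decoded term. So the least nonzero eigenvalue of the sum is bounded below by a constant. The two directions of the iterated comparison give (R1), since $C_1^\ell$ and $K^\ell$ are polynomial in $\rho$.

For (R2) and (R3), take $\ell=\lfloor\log_2t\rfloor+1<L$. Let $\mathcal J$ be the isometry given by $\mathcal U_\ell$ with all lower ancillas set to $0$ and all lower sheets set to $b$. Apply (b) at each of the $\ell$ levels. Operators on the current sheet factor out, and the adjoined terms are diagonal on the next sheet. No corrupted qubit remains after $\ell$ halvings. Therefore

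$$\mathcal J^\dagger A\mathcal J\ \text{ is a polynomial in the terms of }G_\ell\text{ and the }Z\text{ operators of }\Sigma_\ell. \tag{6}$$

In (R2), both this polynomial and $\mathcal U_\ell^\dagger A\,\mathcal U_\ell$ involve only the ball of radius $\rho+O(K^\ell)$ about $y$. On the range of $P$, all decoded terms in that ball are satisfied.

Suppose the ball meets a sheet of level at most $\ell$. These sheets have physical diameter at most $D_\ell K^\ell=\mathrm{poly}(t)$, so they all lie well inside $B(y,\rho+t^\kappa)$. The bonds, the links and $h_*$ then force them all to equal $b$. Thus between two factors of $P$ we may replace $A$ by (6), which acts there as a scalar.

For (R3), the lower pins, bonds and links and $h_*$ commute. So (4) gives $G^y\ge C_1^{-\ell}(1-\mathcal J\mathcal J^\dagger)$. Also $\psi^y=\mathcal J\phi$, where $\phi$ satisfies the level-$\ell$ terms and has its sheet equal to $b$. By (6) for $G^y$,

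$$\mathcal J^\dagger A\psi^y=\langle\psi^y|A|\psi^y\rangle\,\phi.$$

This vanishes when $A\psi^y\perp\psi^y$, which proves (R3). ∎

## IV. STABILITY WITHOUT A CONSTANT GAP

We now remove the perturbation by a sequence of unitary rotations. Each rotation involves more corrupted qubits and so meets smaller energy denominators. By (R3), these denominators shrink much more slowly than the perturbation.

**Theorem 7.** *For all $q,r,\kappa$ there are $\delta_0,C>0$ with the following property. Let $G$ be a $(q,r)$-local system on $n$ sites that is $\kappa$-rigid up to scale $R$. Let $W_*=0$. If $G^y=G$ for all $y$, we also allow $W_*=-2h$ for a term $h$ with $5h\le G$.*

*Let $V$ be $\delta_0$-weak, and let $\lambda_*\ge2$ satisfy $\exp(C\log^3\lambda_*)\le R$. Then there are a unitary $\mathcal V$, a real number $E$, and Hermitian $W$ and $V'$ such that*

$$\mathcal V^\dagger(G+W_*+V)\mathcal V=E+G+W+V',\qquad \pm W\le\tfrac12G,\qquad\|V'\|\le2ne^{-\lambda_*}. \tag{7}$$

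*Moreover, $\|\mathcal V^\dagger O\mathcal V-O\|\le10^{-3}\|O\|$ for every single-site operator $O$.*

### A. The inductive hypothesis

Fix a scale $(t,\rho)$. A **piece of order $k$ anchored at $y$** is a Hermitian element of $\mathcal A_{kt}(Y)$, where $Y$ is the $\rho$-neighbourhood of a walk from $y$ with at most $4k\rho$ unit steps.

Call $V$ **$\varepsilon$-small** at this scale if it is a sum of pieces such that, for each $y$ and $k\ge1$, the pieces of order $k$ anchored at $y$ have total norm at most $\varepsilon^k$. We may assume $q,r\ge2$. A $\delta_0$-weak perturbation is $\delta_0$-small at scale $(q,r)$.

Put $\varepsilon_j=\delta_0^{(4/3)^j}$. At stage $j$ the Hamiltonian has the form $E+G+W+V$, with a scale $(t,\rho)$ such that:

- $V$ is $\varepsilon_j$-small.
- $W=\sum_yW_y$, with Hermitian $W_y\in\mathcal A_t(B(y,\rho))$ and $\|W_y\|\le3$.
- Apart from the contribution $W_*$, each $\pm W_y$ is bounded by a nonnegative combination of terms in $B(y,\rho^\kappa)$. Summed over $y$, each term receives weight at most $\sum_{i<j}\varepsilon_i^{1/2}\le1/10$.

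In particular, $\pm W\le G/2$.

Write $\varepsilon=\varepsilon_j$ and $\lambda=\log(1/\varepsilon)$. In the proof, $C$ denotes constants that depend only on $q,r,\kappa$. The next scale $(t',\rho')$ will satisfy

$$t'\le10\lambda t,\qquad \rho'\le(\lambda t)^C\rho.$$

Since $j=O(\log\lambda)$, this gives $\log t=O(\log^2\lambda)$ and $\log\rho=O(\log^3\lambda)$.

We write $M$ for any quantity bounded by $(\lambda t\rho)^C$. For small $\delta_0$ we have $M\le\varepsilon^{-1/20}$ at every stage. We stop once $\lambda\ge\lambda_*$. Until then, all the radii and numbers of corrupted qubits used with (R1)–(R3) are at most $R$.

### B. Removing one local perturbation

Let $v_y$ be the sum of the order-one pieces anchored at $y$. Then $v_y\in\mathcal A_t(B(y,5\rho))$ and $\|v_y\|\le\varepsilon$. Put $I=\lceil3\lambda\rceil$ and $t_1=(I+1)t$.

**Lemma 8.** *There is a radius $\rho_1\le(\lambda t)^C\rho$ such that*

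$$v_y+[G+W,S_y]=c_y+\tilde W_y+e_y. \tag{8}$$

*Here $c_y$ is real, $S_y$ is anti-Hermitian, and $\tilde W_y,e_y$ are Hermitian. The operators $S_y$, $[G+W,S_y]$, $\tilde W_y$ and $e_y$ lie in $\mathcal A_{t_1}(B(y,\rho_1))$. The first three have norm at most $M\varepsilon$. Also $\|e_y\|\le\varepsilon^2$ and $\tilde W_yP_{y,\rho_1}=0$.*

*Proof.* Set

$$\gamma=t_1^{-\kappa},\qquad\sigma=\lambda^2/\gamma,\qquad\Delta=\lceil C_2\sigma^2\rceil,$$

$$\rho_0=5\rho+I(\Delta+2\rho),\qquad\rho_1=\rho_0+2\rho+2(2t_1)^\kappa,$$

where $C_2$ is a large constant.

Within this proof, replace $G$ by $G^y$, and replace $W$ by the sum of the $W_{y'}$ with $y'\in B(y,\rho_1)$. This does not change the commutator in (8) for the $S_y$ constructed below. Write $\psi=\psi^y$. We still have $\pm W\le G/2$, and hence $W\psi=0$. Now also $\|W\|\le M$.

*Step 1: solve the equation on $\psi$.* The vectors of $\mathcal A^y_{t_1}\psi$ orthogonal to $\psi$ form a $G$-invariant space. On it $G\ge\gamma$, by (R3). Let $G^+$ be the pseudo-inverse of $G$, which is a polynomial in $G$. Define

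$$c_y=\langle\psi|v_y|\psi\rangle,\qquad u_0=(v_y-c_y)\psi,\qquad u_{i+1}=-WG^+u_i.$$

Then $u_i\in\mathcal A^y_{(i+1)t}\psi$ and $u_i\perp\psi$. Since $\|(G^+)^{1/2}W(G^+)^{1/2}\|\le1/2$, we get $\|G^+u_i\|\le2^{-i}\varepsilon/\gamma$ for $i\le I$. So $\chi=\sum_{i<I}G^+u_i$ satisfies

$$\|\chi\|\le M\varepsilon,\qquad(G+W)\chi=u_0-u_I,\qquad\|u_I\|\le M\varepsilon^3. \tag{9}$$

*Step 2: create $\chi$ with a local operator.* Let $A$ be supported on a ball $Y$, and let $G_\Delta$ be the sum of the terms within distance $\Delta$ of $Y$. The Lieb–Robinson bound [27] gives

$$\|e^{iG\tau}Ae^{-iG\tau}-e^{iG_\Delta\tau}Ae^{-iG_\Delta\tau}\|\le C|Y|\,\|A\|\,e^{C|\tau|-\Delta/C}.$$

For a centred Gaussian variable $T$ of variance $\sigma^2$, define

$$F(A)=-i\,\mathbb E\int_0^Te^{iG_\Delta\tau}Ae^{-iG_\Delta\tau}\,d\tau.$$

This map enlarges the ball by $\Delta$, corrupts no new qubits, and satisfies $\|F(A)\|\le\sigma\|A\|$.

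With $G$ in place of $G_\Delta$, the vector $F(A)\psi$ would be $\varphi(G)A\psi$, where $\varphi(\omega)=(1-e^{-\sigma^2\omega^2/2})/\omega$ and $\varphi(0)=0$. So for large $C_2$ and $A\in\mathcal A_{t_1}(B(y,\rho_0))$,

$$\|F(A)\psi-G^+A\psi\|\le Me^{-\lambda^4/2}\|A\|.$$

Let $A_0=v_y-c_y$ and $A_{i+1}=-[W,F(A_i)]$. Each step adds at most $t$ corrupted qubits and increases the radius by at most $\Delta+2\rho$. It multiplies norms and earlier errors by at most $M$. Hence $B=\sum_{i<I}F(A_i)$ lies in $\mathcal A_{It}(B(y,\rho_0))$, and

$$\|B\psi-\chi\|\le M^Ie^{-\lambda^4/2}\le\varepsilon^7. \tag{10}$$

*Step 3: pass to operator norms.* The norm of $B$ may be large, so we cut it down with $P=P_{y,\rho_0+(2t_1)^\kappa}$. This projector is a polynomial in the terms and fixes $\psi$. By (R2), applied to $B^\dagger B$ and to $B^\dagger$,

$$\|BP\|=\|B\psi\|\le M\varepsilon,\qquad PB^\dagger\psi\in\mathbb C\psi.$$

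Set $S_y=PB^\dagger-BP$ and $D=v_y-c_y+[G+W,S_y]$. By locality, the commutator and $D$ have norm at most $M\varepsilon$. By (9),

$$D\psi=u_I+(G+W)(\chi-B\psi).$$

Take the inner product with $D\psi$. Since $\|(G+W)D\psi\|=\|[G+W,D]\psi\|\le M\varepsilon$, equations (9) and (10) give

$$\|D\psi\|^2\le M\varepsilon^3\|D\psi\|+M\varepsilon^8.$$

Thus $\|D\psi\|\le M\varepsilon^3$.

With $P'=P_{y,\rho_1}$, (R2) gives $\|DP'\|=\|D\psi\|$. Put $\tilde W_y=(1-P')D(1-P')$ and $e_y=D-\tilde W_y$. Then $\|e_y\|\le2\|DP'\|\le\varepsilon^2$. ∎

### C. Iteration

Let $S=\sum_yS_y$ and $\mathrm{ad}(A)=[A,S]$. Let $V_{\ge2}$ be the sum of the pieces of order at least two. By (8),

$$e^{-S}(G+W+V)e^S=\sum_yc_y+G+\Big(W+\sum_y\tilde W_y\Big)+V_{\rm new},$$

where

$$V_{\rm new}=\sum_ye_y+V_{\ge2}+\sum_{i\ge1}\frac{\mathrm{ad}^i(V)}{i!}+\sum_{i\ge1}\frac{\mathrm{ad}^i([G+W,S])}{(i+1)!}.$$

By (R1), $\pm\tilde W_y\le M\varepsilon\,G_{y,\rho_1^\kappa}$. Each term therefore receives additional weight at most $M\varepsilon\le\varepsilon^{1/2}$. Also $\|\tilde W_y\|\le\varepsilon^{1/2}$. So the hypotheses on $W$ persist.

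To bound $V_{\rm new}$, work first at scale $(t_1,\rho_1)$. The old pieces keep their orders, and $[G+W,S_y]$ is a piece of order one.

A piece of order $k$ overlaps at most $Mk$ of the $S_y$. Each resulting commutator is a piece of order $k+1$ with the same anchor, because its walk needs a detour of at most $4\rho_1$ steps. So on pieces of order $k$, the map $\mathrm{ad}^i/i!$ multiplies the total norm by at most

$$(M\varepsilon)^i\,\frac{k(k+1)\cdots(k+i-1)}{i!}\le2^{k+i}(M\varepsilon)^i.$$

Apart from the $e_y$, then, $V_{\rm new}$ consists of pieces of orders $k\ge2$, with total norm at most $(M\varepsilon)^k$ at each anchor.

Now pass to the scale $(t',\rho')=(2t_1,2\rho_1)$. A piece of order $k$ becomes a piece of order $\lceil k/2\rceil$. The new order-one pieces have total norm at most $\varepsilon^2+(M\varepsilon)^2$ at each anchor. For new order $k\ge2$ the bound is $2(M\varepsilon)^{2k-1}$. Since $M\varepsilon\le\varepsilon^{19/20}$, these bounds are at most $\varepsilon^{4k/3}$ for small $\delta_0$. This completes the induction.

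At the last stage $\|V\|\le2n\varepsilon\le2ne^{-\lambda_*}$, which gives (7). For a single-site operator $O$, each stage has $\|[O,S]\|\le\varepsilon_j^{1/2}\|O\|$. For small $\delta_0$ these bounds sum to at most $10^{-3}\|O\|$. This proves Theorem 7. ∎

## V. QUANTUM-CLASSICAL SEPARATION

*Proof of Theorem 1.* Apply Theorem 7 to the system $G$ in (5). Take $W_*=0$ if $b=1$, and $W_*=-2h_*$ if $b=0$. Lemmas 5 and 6 verify the hypotheses, and $G+W_*$ equals $H(x)$ up to a constant. Since $R=m$ and $n\le\mathrm{poly}(m)$, we may take $\lambda_*=\log^2n$. Then $\|V'\|=m^{-\omega(1)}$.

Let $E_1\le E_2$ be the two lowest eigenvalues of $G$. Encoding history states with all sheets equal to $b$ shows that $E_1\le\mathrm{poly}(m)2^{-m}$.

If $\mathcal V\phi$ is a ground state of $H(x)+V$, then (7) gives

$$\langle\phi|h_*|\phi\rangle\le\langle\phi|G|\phi\rangle\le3E_1+4\|V'\|=m^{-\omega(1)}.$$

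So measuring $o$ in $\mathcal V\phi$ gives the wrong answer with probability at most $10^{-3}+m^{-\omega(1)}$. This proves part 1.

For part 2, use (4) with $\ell=L$. Violating a pin, a bond, a link or $h_*$ costs at least $C_1^{-L}$. In the remaining sector we have $N$ independent verifiers with no witness. Without its final term, each has a unique zero mode and an inverse-polynomial gap. Hence $E_2\ge1/\mathrm{poly}(m)$. By (7) and the min-max principle, the gap of $H(x)+V$ is at least

$$\tfrac12E_2-\tfrac32E_1-2\|V'\|\ge1/\mathrm{poly}(m).\qquad∎$$

**Corollary 9.** *Assume $\mathrm{BQP}\not\subset\mathrm{P/poly}$. There are a constant $\alpha_0>0$ and a two-dimensional family for which every Hamiltonian (1) has a unique ground state and an inverse-polynomial gap, and a quantum learner solves Problem 1. No classical learner solves it, even if $\vec\alpha$ is restricted to any one known point of the box.*

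*Proof.* Let $g$ be the indicator of a language in BQP but not in P/poly. For $x=(x_1,\dots,x_k)$ with $x_i\in\{0,1\}^k$, and for $\beta\in\{0,1\}^k$, set

$$b(x,\beta)=\bigoplus_i\beta_i\,g(x_i).$$

Let $H(x,\beta)$ be given by Theorem 1, and choose $\alpha_0$ so that the error in (1) is $\delta_0$-weak. For every $\vec\alpha$ in the box, $\langle Z_o\rangle$ is within $0.02$ of $(-1)^{b(x,\beta)}$. So each training label determines $b(x,\beta)$.

The quantum learner computes the values $g(x_i)$ with high probability, and finds a consistent $\beta'$ by Gaussian elimination. By a union bound over the $2^k$ candidates, $O(k/\epsilon)$ samples ensure with high probability that $\beta'$ errs on at most an $\epsilon/2$ fraction of inputs. The learner predicts $(-1)^{b(x,\beta')}$, computed with failure probability at most $\epsilon/2$.

Suppose a classical learner exists. We use the standard passage from learning to circuits [28], with $\beta=(1,0,\dots,0)$. For each input distribution, hard-wiring a successful run gives a circuit of fixed polynomial size that computes $g(x_1)$ with error at most $1/3$. By the minimax theorem, some distribution over such circuits is correct with probability at least $2/3$ on every input. A majority of $O(k^2)$ suitably chosen circuits is then correct on all inputs. This places $g$ in P/poly, a contradiction. ∎
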